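# A Scale-Free Parallel Method for Separable Convex Optimization with Signed Coupling of Bounded Depth

Claude

*Autonomous unpublished manuscript*

**Abstract:** We maximize a sum of concave nondecreasing utilities of scalar variables, each vanishing at zero, subject to $Ax\le b$, $x\ge0$. Here $b\ge0$, the matrix $A$ may have entries of both signs, and every column has a positive entry. The signs of $A$ define a supply graph, which we assume to be acyclic with at most $L$ variables on a path. We give a deterministic method that finds a feasible solution with relative error $\epsilon$ in $\epsilon^{-1}(L\ln(n/\epsilon))^{O(L)}$ parallel rounds, where $n$ counts the variables and constraints. The bound does not depend on the coefficients or on the Lagrange multipliers. The method thus extends width-independent parallel optimization from packing and covering to signed coupling of any fixed depth. Unless EXP = PSPACE, no parallel algorithm of polynomial size has running time polynomial in $L$ and the logarithm of the input length. As an application, zero-sum games with perfect recall, payoffs in $[0,1]$ and a fixed number of moves are solved in $\epsilon^{-1}\mathrm{polylog}(n/\epsilon)$ rounds. It follows that refereed games with any fixed number of rounds decide exactly PSPACE.

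**Key words:** *separable convex optimization, dual decomposition, smoothing technique, width independence, parallel computation.*

**Mathematics Subject Classification:** *90C25, 90C05, 90C06, 68W10.*

## 1 Introduction

Dual decomposition solves a large problem by repeating a cheap parallel exchange of prices and quantities. Its usefulness depends on how the number of exchanges grows with the problem. We study this question for

$$
g^*=\max\Big\{g(x):=\sum_{j=1}^N g_j(x_j)\ :\ Ax\le b,\ x\ge 0\Big\},\tag{1.1}
$$

where $A\in\mathbb R^{m\times N}$, $b\ge0$, and each $g_j$ is a continuous, concave, nondecreasing function of one variable with $g_j(0)=0$. Put $n=m+N+1$. We regard rows as goods and columns as activities. Activity $j$ consumes good $i$ if $A_{ij}>0$ and produces it if $A_{ij}<0$. Every activity is assumed to consume some good.

Nesterov's smoothing [18] was brought to dual decomposition in [17]. Li et al. [14] used the double smoothing of [7] to obtain a simple parallel method with $O(\epsilon^{-1}\ln(1/\epsilon))$ iterations. The constant in their bound contains the norms of the coupling matrices, the sizes of the local sets and a bound on the multipliers. It can grow polynomially with $n$, and the iteration counts in their experiments do increase with the network. This leads us to ask for which couplings the rate $1/\epsilon$ holds with a factor that is only polylogarithmic in $n$ and independent of the data.

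Bounds independent of the data are called width-independent. For packing programs, where $A\ge0$, they go back to Luby and Nisan [15]. The dependence on $\epsilon$ was improved in [1] and elsewhere, and Diakonikolas and Kornowski [8] recently reached $1/\epsilon$. Proportionally fair utilities are treated in [6]. Mixed packing and covering programs have width-independent parallel algorithms [16, 22] and a width-dependent algorithm with rate $1/\epsilon$ [2].

In those problems the right-hand side tells us the scale of every constraint. This information is lost when one activity supplies another, because neither the volume nor the price of the intermediate good is known in advance. For general problems with intermediate goods, we know of no earlier parallel bound that is polylogarithmic in $n$, even at constant accuracy.

The *supply graph* of $A$ has an arc $i\to j$ if $A_{ij}>0$ and an arc $j\to i$ if $A_{ij}<0$. If it is acyclic, its *depth* is the largest number of columns on a directed path. Network utility maximization has depth one. Mixed packing and covering, written as $\max\{t: Px\le\mathbf 1,\ t\mathbf 1\le Cx,\ x\ge 0\}$, is a special case of depth two. A von Neumann production model with $L$ periods has depth at most $L$.

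We prove that, at depth at most $L$, a feasible $x$ with $g(x)\ge(1-\epsilon)g^*$ can be found in

$$
\epsilon^{-1}\big(L\ln(n/\epsilon)\big)^{O(L)}
$$

parallel rounds (Theorem 4.4). A polynomial dependence on $L$ is impossible unless EXP = PSPACE (Theorem 5.3).

The result also applies to zero-sum games of imperfect information with perfect recall. The iteration bounds of smoothing methods for these games [9, 12] can be polynomial in the number of information sets. Ours is polylogarithmic when the number of moves is fixed. Feige and Kilian [10] showed that refereed games decide PSPACE with one round and EXP with polynomially many rounds. Gutoski and Wu [11] extended the PSPACE bound to a referee who finishes with one prover before addressing the other. We obtain it for every fixed number of rounds, a case that to our knowledge was open.

The method has two parts. The first shows that a proportionally fair point of a smoothed production set can be computed from polylogarithmically many fair points of the preceding stage. This gives a coarse solver. Its loops are versions of Cover's iteration [5], proportional response and Kelly's decomposition [13]. Contraction in relative entropy is known for single-stage markets [4, 23], and our contribution is that these loops can be nested over arbitrary convex upstream sets. The second part obtains the rate $1/\epsilon$ by an optimistic iteration [19]. As in area convexity [2, 20], the regularizer of a variable is weighted by the opposing variables. We carry this construction through all levels of the supply graph, with the coarse solver keeping the weights under control.

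Section 2 collects the preliminaries. Section 3 describes the smoothing and the nested method. Section 4 proves the main theorem, Section 5 gives the applications and the lower bound, and Section 6 concludes.

## 2 Preliminaries

Products, quotients, powers and logarithms of vectors are taken coordinatewise. For positive vectors we write

$$
|\mu|=\sum_j\mu_j,\qquad \operatorname{dist}(s,s')=\|\ln s-\ln s'\|_\infty,\qquad \mathrm{KL}(\mu^*,\mu)=\sum_j\mu_j^*\ln\frac{\mu_j^*}{\mu_j}.
$$

We use KL only when $|\mu^*|=|\mu|$. By the log-sum inequality, it does not increase when entries are merged. The *spread* of $\mu$ is $|\mu|/\min_j\mu_j$. All constants in $O(\cdot)$ are absolute.

In one *round*, every row and column forms a weighted sum or minimum of numbers held by its neighbors in the supply graph. A constant number of global sums and local scalar computations are also allowed. Arithmetic is exact until Section 5.2.

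**Assumption 2.1.** The functions $g_j$ are as in (1.1), $b\ge0$, every column of $A$ has a positive entry, and the supply graph is acyclic of depth at most $L$, where $1\le L<n$.

Write $A=P-C$, where $P$ and $C$ are the positive and negative parts of $A$. In $O(L)$ rounds we compute the *forward bounds*

$$
\bar q_i=b_i+(C\bar x)_i,\qquad \bar x_j=\min_{i:P_{ij}>0}\bar q_i/P_{ij}.
$$

By induction along the graph, every feasible $x$ satisfies $x\le\bar x$. Delete the columns with $\bar x_j=0$, and then the rows without a positive entry. If nothing remains, $x=0$ is optimal. Otherwise all remaining $\bar q_i$ are positive, and scaling the rows and columns gives

$$
\bar x=\mathbf 1,\qquad b+C\mathbf 1=\mathbf 1,\qquad \max_iP_{ij}=1\ \text{ for all }j.\tag{2.1}
$$

The *stage* $k(j)$ of a column is the largest number of columns on a path ending at $j$. The stage $k(i)$ of a row is one plus the largest stage of its producers, and is one if it has none. Thus $P_{ij}>0$ implies $k(i)\le k(j)\le L$.

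**Lemma 2.2.** *Suppose that (2.1) holds.*

(i) *The point $x_j^\circ=n^{-k(j)}$ is feasible.*

(ii) *If $x\ge0$ and $Px\le\Gamma(b+Cx)$ with $\Gamma\ge1$, then the point $x_j'=\Gamma^{-k(j)}x_j$ is feasible.*

*Proof.* We have $(Px^\circ)_i\le n^{1-k(i)}\le(b+Cx^\circ)_i$. Likewise, $(Px')_i\le\Gamma^{1-k(i)}(b+Cx)_i\le(b+Cx')_i$. □

Neither conclusion, nor the value of $\bar x$, is affected by scaling rows.

A *body* is a compact convex subset $S$ of a nonnegative orthant that contains a positive point. For $\mu>0$, its *fair point* $\varphi_S(\mu)$ is the unique maximizer of $\mu^\top\ln s$ over $S$. By the first-order condition, a positive $s\in S$ is the fair point if and only if

$$
\mu^\top(s'/s)\le|\mu|\qquad\text{for all }s'\in S.\tag{2.2}
$$

**Lemma 2.3.** *Let $s=\varphi_S(\mu)$.*

(i) *If $s^*\in S$ and $\mu^*$ are positive and $|\mu^*|=|\mu|$, then $\mu^{*\top}\ln(s^*/s)\le\mathrm{KL}(\mu^*,\mu)$.*

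(ii) *If $\mu$ has spread at most $\Omega$ and $\operatorname{dist}(\mu,\mu')\le\zeta\le1$, then $\operatorname{dist}(s,\varphi_S(\mu'))\le2\sqrt\Omega\,\zeta$.*

*Proof.* (i) By $\ln t\le t-1$ and (2.2),

$$
\mu^{*\top}\ln\frac{\mu s^*}{\mu^*s}\le\mu^\top(s^*/s)-|\mu^*|\le0.
$$

(ii) Put $\rho=\varphi_S(\mu')/s$ and $\xi=\ln(\mu'/\mu)$. Adding (2.2) for the two fair points gives

$$
\sum_j\Big(\sqrt{\mu_j\rho_j}-\sqrt{\mu_j'/\rho_j}\Big)^2\le\sum_j\Big(\sqrt{\mu_j}-\sqrt{\mu'_j}\Big)^2\le|\mu|\zeta^2 .
$$

The $j$th term on the left equals $4\mu_je^{\xi_j/2}\sinh^2(\frac12\ln\rho_j-\frac14\xi_j)$, which is at least $\mu_je^{-1/2}(\ln\rho_j-\xi_j/2)^2$. Hence $|\ln\rho_j|\le\zeta/2+e^{1/4}\sqrt\Omega\,\zeta$. □

## 3 Smoothing and a Nested Price Method

### 3.1 Two operations on bodies

Fix $u\in(0,1)$ and a body $S$. Let $H\ge0$ be a matrix with row set $I$ and no zero row. *Pooling* produces the body

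$$
S'=\{(s,v):s\in S,\ 0\le v\le Hs^{1-u}\}.
$$

Let $G\ge0$ have row set $I$ and no zero column, and suppose that its columns include all unit vectors. *Sharing* produces the body

$$
S''=\Big\{(s,x):x\ge0,\ Gx\le v^{1-u}r^u\text{ for some }v,r\ge0\text{ with }(s,v)\in S',\ \sum_ir_i\le|I|\Big\}.
$$

Both sets are convex because the right-hand sides are concave. The exponent in $S'$ and the factor $r^u$ in $S''$ are multiplicative counterparts of the two smoothings in [7, 14].

To find $\varphi_{S'}(\lambda,\mu)$, we iterate on a state $\nu>0$ with $|\nu|=|\lambda|+(1-u)|\mu|$:

$$
s=\varphi_S(\nu),\qquad v=Hs^{1-u},\qquad \nu^+=\lambda+(1-u)\,s^{1-u}H^\top(\mu/v).\tag{3.1}
$$

The output of this step is $(s,v)$.

To find $\varphi_{S''}(\lambda,\nu)$, we iterate on a state $\mu>0$ with $|\mu|=|\nu|$:

$$
\begin{gathered}
(s,v)=\varphi_{S'}(\lambda,(1-u)\mu),\qquad r=|I|\,\mu/|\mu|,\\
y=\frac{\mu}{v^{1-u}r^u},\qquad x=\frac{\nu}{G^\top y},\qquad \mu^+=y\,(Gx).
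\end{gathered}\tag{3.2}
$$

The output of this step is $(s,x)$. Here $y$ is a price vector and $x$ is the demand of activities with budgets $\nu$.

**Lemma 3.1.** *Each of (3.1) and (3.2) preserves the sum of its state $p$. Each has a fixed point $p^*$ whose output is the required fair point, and*

$$
\mathrm{KL}(p^*,p^+)\le(1-u)\,\mathrm{KL}(p^*,p)\qquad\text{for every state }p.\tag{3.3}
$$

*Proof.* *Pooling.* The matrix $\pi_{ij}=\mu_iH_{ij}s_j^{1-u}/v_i$ has row sums $\mu$, and $\nu^+_j=\lambda_j+(1-u)\sum_i\pi_{ij}$. So the sum is preserved.

Let $(s^*,v^*)=\varphi_{S'}(\lambda,\mu)$, so that $v^*=H(s^*)^{1-u}$. Define $\pi^*$ and $\nu^*$ from $s^*$ by the same formulas. The gradient of $\lambda^\top\ln s+\mu^\top\ln(Hs^{1-u})$ at its maximizer $s^*$ is $\nu^*/s^*$. By (2.2), $s^*=\varphi_S(\nu^*)$, and $\nu^*$ is a fixed point with the required output.

Since $(s,v)\in S'$, optimality gives $-\mu^\top\ln(v^*/v)\le\lambda^\top\ln(s^*/s)$. Together with Lemma 2.3(i), this yields

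$$
\mathrm{KL}(\pi^*,\pi)=(1-u)\sum_{i,j}\pi^*_{ij}\ln\frac{s_j^*}{s_j}-\mu^\top\ln\frac{v^*}{v}\le\nu^{*\top}\ln\frac{s^*}{s}\le\mathrm{KL}(\nu^*,\nu).
$$

Merging entries gives $\mathrm{KL}(\nu^*,\nu^+)\le(1-u)\mathrm{KL}(\pi^*,\pi)$, which proves (3.3).

*Sharing.* The matrix $\pi_{ij}=y_iG_{ij}x_j$ has column sums $\nu$ and row sums $\mu^+$. Hence $|\mu^+|=|\nu|$. The unit columns of $G$ give $\mu_i^+\ge\min_j\nu_j$. The map is continuous by Lemma 2.3(ii), so Brouwer's theorem provides a fixed point $\mu^*$. We mark the quantities computed from $\mu^*$ by a star.

Take any state $\mu$, and any $(s',x')\in S''$ with witnesses $v',r'$. By the arithmetic-geometric mean inequality,

$$
\nu^\top\frac{x'}{x}=y^\top Gx'\le\sum_i\mu_i\Big(\frac{v_i'}{v_i}\Big)^{1-u}\Big(\frac{r_i'}{r_i}\Big)^u\le(1-u)\,\mu^\top\frac{v'}{v}+u|\mu|.
$$

Using (2.2) for $S'$, we obtain

$$
\lambda^\top(s'/s)+\nu^\top(x'/x)\le|\lambda|+|\nu|.\tag{3.4}
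$$

At the fixed point $Gx^*=(v^*)^{1-u}(r^*)^u$. So $(s^*,x^*)$ lies in $S''$, and by (3.4) it is the fair point.

For a general state, (3.4) and $\ln t\le t-1$ give $\nu^\top\ln(x^*/x)\le-\lambda^\top\ln(s^*/s)$. Also $y$ is a fixed multiple of $(\mu/v)^{1-u}$. Therefore

$$
\begin{aligned}
\mathrm{KL}(\mu^*,\mu^+)&\le\mathrm{KL}(\pi^*,\pi)=\mu^{*\top}\ln(y^*/y)+\nu^\top\ln(x^*/x)\\
&\le(1-u)\mathrm{KL}(\mu^*,\mu)-\big[(1-u)\mu^{*\top}\ln(v^*/v)+\lambda^\top\ln(s^*/s)\big].
\end{aligned}
$$

The bracket is nonnegative because $(s^*,v^*)=\varphi_{S'}(\lambda,(1-u)\mu^*)$. □

### 3.2 The smoothed feasible set

In the rest of this section, $Px\le b+Cx$ is any system of depth at most $L$ that has been normalized as in (2.1). We only need that it has at most $n$ rows and at most $n-1$ columns.

We construct bodies $S_0,\dots,S_L$. Start from $S_0=\{1\}$, whose coordinate is called $x_0$. At stage $k$, let $I_k=\{i:k(i)\le k\}$. The new coordinates are the $x_j$ with $k(j)=k$ and one inventory $\xi_{ik}$ for each $i\in I_k$. The body $S_k$ arises from $S_{k-1}$ by pooling and then sharing. For $i\in I_k$, the $i$th rows of $H$ and $G$ are the linear forms

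$$
H_i:\ \begin{cases}b_ix_0+(Cx)_i,&k=k(i),\\ \xi_{i,k-1},&k>k(i),\end{cases}
\qquad\qquad G_i:\ \sum_{j:k(j)=k}P_{ij}x_j+\xi_{ik}.
$$

Every row of $H$ sums to one, and the largest entry of every column of $G$ is one.

Let $n'\le(L+1)n$ be the number of coordinates of $S_L$. For a tolerance $\theta\in(0,\frac12]$, put

$$
\Omega=\frac{3n'}{\theta},\qquad \delta=\frac{n^{-L}}{2\Omega},\qquad u=\frac1{L\ln(1/\delta)},\qquad \Gamma=300.\tag{3.5}
$$

Then $uL\le\frac12$, $n^u\le e^{1/L}$, and $t^{1-u}\le e^{1/L}t$ for $t\ge\delta$. Define the compact convex set

$$
W=\{w:0\le w\le x^{1-u}\text{ for some }(x_0,x,\xi)\in S_L\}.
$$

**Lemma 3.2.** *All coordinates of points of $S_L$ and $W$ are at most $e$. The body $S_L$ contains a point with all coordinates at least $n^{-L}$. The set $W$ contains the feasible set.*

*Proof.* Since $r_i^u\le n^u\le e^{1/L}$, induction bounds the coordinates of stage $k$ by $e^{k/L}$. For the second claim, give every coordinate of stage $k$ the value $n^{-k}$ and take $r=\mathbf 1$. For the third, let $x$ be feasible, let $\xi_{ik}$ be the amount of good $i$ unused after stage $k$, and take $r=\mathbf 1$. All these quantities lie in $[0,1]$, where $t^{1-u}\ge t$. □

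We call functions $U_j:[0,e]\to\mathbb R$ *admissible* if:

- each $U_j$ is continuously differentiable, concave and nondecreasing, with $U_j(0)=0$;
- each $tU_j'(t)$ is nondecreasing;
- $\bar U:=\sum_jU_j(e)>0$.

Set $U_j=0$ for the coordinates $x_0$ and $\xi_{ik}$, and put $\tau=\theta\bar U/(2n')$. The outermost loop acts on a probability vector $p>0$ and has output $s$:

$$
s=\varphi_{S_L}(p),\qquad \psi_j(s_j)=\tau+(1-u)s_j^{1-u}U_j'(s_j^{1-u}),\qquad p^+=\psi(s)/|\psi(s)|.\tag{3.6}
$$

Since $tU_j'(t)\le U_j(t)$, the spread of $p^+$ is at most $n'+\bar U/\tau\le\Omega$.

**Lemma 3.3.** *Iteration (3.6) has a fixed point $p^*$ satisfying (3.3). Its output $s^*$ maximizes $\Phi(s)=\sum_jU_j(s_j^{1-u})$ over $S_L$ to within $\theta\bar U/2$.*

*Proof.* Let $s^*$ maximize $\Phi(s)+\tau\sum_j\ln s_j$. The gradient of this function at $s^*$ is $\psi(s^*)/s^*$. By (2.2), $p^*=\psi(s^*)/|\psi(s^*)|$ is a fixed point with output $s^*$. For $s'\in S_L$, concavity and (2.2) give

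$$
\Phi(s')-\Phi(s^*)\le\sum_j(\psi_j(s^*_j)-\tau)(s'_j/s_j^*-1)\le\tau n'=\theta\bar U/2 .
$$

Now let $\rho=\ln(s/s^*)$. The function $\psi_j(t)$ is nondecreasing, and $\psi_j(t)/t^{1-u}$ is nonincreasing. Hence $\psi_j(s_j)/\psi_j(s_j^*)=e^{\vartheta_j\rho_j}$ with $0\le\vartheta_j\le1-u$. By the convexity of $e^t-1-t$,

$$
\begin{aligned}
\mathrm{KL}(p^*,p^+)&=\ln\sum_jp_j^*e^{\vartheta_j\rho_j}-\sum_jp_j^*\vartheta_j\rho_j\\
&\le\sum_jp^*_j(e^{\vartheta_j\rho_j}-1-\vartheta_j\rho_j)\le(1-u)\sum_jp_j^*(e^{\rho_j}-1-\rho_j).
\end{aligned}
$$

Finally, $\sum_jp_j^*e^{\rho_j}\le1$ by (2.2), and $-p^{*\top}\rho\le\mathrm{KL}(p^*,p)$ by Lemma 2.3(i). □

---

**Algorithm 1. Nested price method**

**Initialization:** Whenever a loop is entered, obtain its first state from its update formula, with $s=\mathbf 1$ in (3.1) and (3.6), and with $y=\mathbf 1$ in (3.2).

**Iteration:** Run (3.6). Compute every required fair point recursively by (3.2) or (3.1), down to $S_0$. Run each of these $2L+1$ nested loops for $\lceil c_1u^{-1}L\ln(\Omega/u)\rceil$ steps, where $c_1$ is a sufficiently large absolute constant, and return its last output. In (3.6), truncate the computed coordinates of $s$ at $e$.

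**Output:** $w=e^{-\theta/4}\tilde x^{1-u}$, where $\tilde x$ is the $x$-part of the final output.

---

**Proposition 3.4.** *For admissible $U_j$, Algorithm 1 takes $(L\ln(n/\theta))^{O(L)}$ rounds and returns $w\in W$ such that*

$$
w\ge\delta\mathbf 1,\qquad Pw\le\Gamma(b+Cw),\qquad \sum_jU_j(w_j)\ge\max_{w'\in W}\sum_jU_j(w'_j)-\theta\bar U.\tag{3.7}
$$

*Proof.* We first bound the spreads. The sums of the states, and the bounds $\nu^+\ge\lambda$ in (3.1) and $\mu^+_i\ge\min_j\nu_j$ in (3.2), do not depend on the accuracy of the recursive call. Pooling therefore does not increase the spread of the weights passed down, and sharing increases it by at most $(1-u)^{-1}$. All weights, states and fixed points have spread at most $\Omega(1-u)^{-L}\le2\Omega$.

Next consider one loop, with its states normalized to sum to one. Suppose that its recursive calls have error at most $\eta$ in the metric dist, with $\eta$ small. By the update formulas, the computed next state is $\tilde p=p^+e^\chi$ with $\|\chi\|_\infty\le2\eta$. Since $|\tilde p|=|p^+|=1$,

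$$
\mathrm{KL}(p^*,\tilde p)=\mathrm{KL}(p^*,p^+)+(p^+-p^*)^\top\chi+\sum_jp_j^+(e^{\chi_j}-1-\chi_j).
$$

Pinsker's inequality and (3.3) give

$$
\sqrt{\mathrm{KL}(p^*,\tilde p)}\le\sqrt{\mathrm{KL}(p^*,p^+)}+2\eta\le(1-u/2)\sqrt{\mathrm{KL}(p^*,p)}+2\eta.
$$

The initial divergence is at most $\ln(2\Omega)$. After $O(u^{-1}\ln(\Omega/\eta))$ steps, and at all later steps, we therefore have $\|p-p^*\|_1=O(\eta/u)$ and $\operatorname{dist}(p,p^*)=O(\Omega\eta/u)$. In the metric dist, the output is an $O(1)$-Lipschitz function of the state and the recursively computed point. By Lemma 2.3(ii), its error is at most $\Theta\eta$, where $\Theta=O(\Omega^2/u)$, provided that $\Theta\eta\le1$.

Assign the tolerances $\frac\theta4,\ \frac\theta4\Theta^{-1},\ \frac\theta4\Theta^{-2},\dots$ to the loops from the outside inward. The loop length in Algorithm 1 suffices for all of them, and it is $O(L^3\ln^2(n/\theta))$. This proves the round bound. If $x^*$ is the $x$-part of $s^*$ and $w^*=(x^*)^{1-u}$, it also shows that

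$$
(1-\theta/2)\,w^*\le w\le w^*.
$$

Thus $w\in W$. The last inequality of (3.7) follows from Lemma 3.3 and $U_j(w_j)\ge(1-\theta/2)U_j(w_j^*)$.

By (2.2) and Lemma 3.2, every coordinate of $s^*$ is at least $n^{-L}/\Omega=2\delta$. Hence $w\ge\delta\mathbf 1$. At $s^*$, the two exponents $1-u$ and the factor $r^u$ each contribute at most $e^{1/L}$, so the linear forms of each stage satisfy $G_i\le e^{3/L}H_i$. Multiply this inequality by $e^{-3(k-k(i)+1)/L}$ and sum over $k=k(i),\dots,L$. The inventories telescope, and we get $Px^*\le e^3(b+Cx^*)$. Since $x^*/(2e)\le w\le ex^*$, it follows that $Pw\le2e^5(b+Cw)\le\Gamma(b+Cw)$. □

The set $W$ does not depend on the $U_j$. Although it is a coarse relaxation, we can optimize over it to high accuracy. Section 4 uses both facts.

**Corollary 3.5.** *Suppose that Assumption 2.1 holds and $g(x)=c^\top x$. A feasible point with value at least $g^*/(2\Gamma^L)$ can be found in $(L\ln(2n))^{O(L)}$ rounds.*

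*Proof.* Normalize as in (2.1). We may assume $c\ne0$. Take $U_j(t)=c_jt$. By Lemma 2.2(i), $\bar U\le en^Lg^*$. With $\theta=1/(2en^L)$, Proposition 3.4 gives $c^\top w\ge g^*/2$. Now apply Lemma 2.2(ii). □

## 4 Convergence Analysis

Until the last step of Theorem 4.4, let $g(x)=c^\top x$. We perform the deletions of Section 2 and assume that $c\neq0$ afterwards. Using Corollary 3.5, we scale $c$ so that

$$
\frac1{4\Gamma^L}\le g^*\le\frac12.\tag{4.1}
$$

### 4.1 A primal-dual iteration with envelopes

Let $X$ be the feasible set, and put

$$
Y=\{y\ge0:\ C^\top y\le P^\top y,\ b^\top y\le1\}.
$$

If $y^*$ is an optimal dual solution, then $A^\top y^*\ge c\ge0$ and $b^\top y^*=g^*$. Hence $y^*/g^*\in Y$.

The system defining $Y$ is again of the kind considered in Section 2. Its graph is the supply graph of $A$ with the roles of rows and columns exchanged, together with one budget row. Its depth is at most $L$, because every row of $A$ has an outgoing arc. Every $y_i$ consumes some good, because $\bar q_i>0$. Its forward bounds are positive by induction, because every column of $P$ is nonzero. We scale the columns of $A$ and $c^\top$, and the rows of $A$ and $b$, so that the forward bounds of both $x$ and $y$ equal one.

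Write $w=(x,y)$, indexed by the $n-1$ nodes $v$ of the supply graph. Let $M$ be its weighted adjacency matrix, so that $M_{ij}=P_{ij}$ and $M_{ji}=C_{ij}$. Extend $b$ and $c$ by zeros, and define

$$
d(w)=b+M^\top w,\qquad F(w)=d(w)-Mw-c,\qquad Z_\Gamma=\{w\ge0:Mw\le\Gamma d(w),\ b^\top w\le\Gamma\}.
$$

The same definition with $1$ in place of $\Gamma$ gives $Z_1=X\times Y$. For the Lagrangian $\mathcal L(x,y)=c^\top x+y^\top(b-Ax)$,

$$
\langle F(w),w-w'\rangle=\mathcal L(x',y)-\mathcal L(x,y').\tag{4.2}
$$

Let $\ell(v)\le2L$ be the largest number of nodes on a path ending at $v$. The forward bound of a node $v'$ equals one. This means that $b_{v'}\le1$ and $M_{vv'}\le d_v(\mathbf 1)$ for all arcs $v\to v'$, with equality in at least one of these inequalities. Induction on $\ell$ and Lemma 2.2(i) give

$$
1\le d_v(\mathbf 1)\le n^{2L},\qquad M_{vv'}\le n^{2L},\qquad c_v\le n^L.\tag{4.3}
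$$

**Lemma 4.1.** *Put $D=4(1+\Gamma)^{2L}$. For all $a,a'\in Z_\Gamma$, we have $d(a)^\top a'\le D$ and $c^\top a\le D$.*

*Proof.* Let $m_k=\sum_{\ell(v)\le k}d_v(a)a_v$. Since $\ell$ increases along arcs,

$$
m_k\le b^\top a+\sum_{\ell(v)<k}a_v(Ma)_v\le\Gamma+\Gamma m_{k-1}.
$$

Thus $d(a)^\top a\le(1+\Gamma)^{2L}$. Applying this to $(a+a')/2\in Z_\Gamma$ proves the first bound. Lemma 2.2(ii) gives $c^\top a\le\Gamma^Lg^*\le D$. □

Apply Section 3.2 to the system defining $Z_1$, omitting its rows without a positive entry. Take $\theta=(\epsilon/n)^{c_0L}$, where the absolute constant $c_0$ is chosen below. This gives a set $W\supseteq Z_1$ and a number $\delta$. Put

$$
\begin{gathered}
B=4+\ln(1/\delta),\qquad \gamma=\frac1{640B},\qquad K=\frac{9\Gamma}{\gamma^2},\qquad \kappa_v=K^{-\ell(v)},\qquad\alpha=K^{-2L},\\
\epsilon'=\frac{\epsilon}{8\Gamma^{L+1}},\qquad T=\Big\lceil\frac{14BD}{\alpha\epsilon'}\Big\rceil,\qquad f(t)=(t+\delta)\ln(t+\delta)-\delta\ln\delta-5t.
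\end{gathered}
$$

We have $f(0)=0$ and $f''(t)=1/(t+\delta)$. Moreover, $-B\le f'\le-2$ on $[0,e]$.

The iterates lie in the convex set

$$
\mathcal Z=\{z=(a,w):a\in W,\ 0\le w\le a\}.
$$

The *envelope* $a$ supplies the unknown scales of the volumes and prices. With $h_v(z)=f(a_v)+f(w_v)$, define

$$
Q(z;z')=\sum_v\kappa_v\Big[d_v(a')h_v(z)+\big(d_v(a)-d_v(a')\big)h_v(z')\Big].
$$

This function is convex and separable in $z$. It can also be written as

$$
Q(z;z')=\sum_v\kappa_vd_v(a)h_v(z)-\sum_v\kappa_v\big(d_v(a)-d_v(a')\big)\big(h_v(z)-h_v(z')\big).\tag{4.4}
$$

Let $a^0$ be the output of Algorithm 1 for $U_v(t)=t$, and let $w^0=0$. Write $F^t=\alpha F(w^t)$. For $t=1,\dots,T+1$, we compute a point $z^t\in\mathcal Z$ that minimizes

$$
\Psi_t(z)=\Big\langle\sum_{s=1}^{t-1}F^s+F^{t-1},\ w\Big\rangle+Q(z;z^{t-1})\tag{4.5}
$$

to within $1/T$, and that satisfies $a^t\in Z_\Gamma$ and $a^t\ge\delta\mathbf 1$.

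One call of Algorithm 1 does this. Up to a constant, $\Psi_t$ has the form

$$
\sum_v\big[\beta_vw_v+\rho_vf(a_v)+\rho_vf(w_v)-\chi_va_v\big],
$$

where $\rho_v=\kappa_vd_v(a^{t-1})>0$, and $\chi_v\ge0$ because $h\le0$. The optimal $w_v$ is the projection of $\exp(4-\beta_v/\rho_v)-\delta$ onto $[0,a_v]$. After eliminating $w$, we must maximize $\sum_vU_v(a_v)$ over $W$, where $U_v(0)=0$ and

$$
U_v'(s)=\chi_v-\rho_vf'(s)+\max\{0,\,-\beta_v-\rho_vf'(s)\}.
$$

This derivative is Lipschitz, nonincreasing and at least $2\rho_v$. Almost everywhere, $(sU_v'(s))'\ge2\rho_v-2\rho_vs/(s+\delta)\ge0$. So the $U_v$ are admissible.

It remains to check the tolerance. By (4.3), $\bar U\le TBn^{O(L)}$. Also $B=O(c_0L\ln(n/\epsilon))$ and $T=\epsilon^{-1}B^{O(L)}$. Hence $T\bar U\le(c_0n/\epsilon)^{O(L)}$, with an implied constant independent of $c_0$. A sufficiently large $c_0$ gives $\theta\bar U\le1/T$, and Proposition 3.4 applies.

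### 4.2 The duality gap

The weights $d_v(a^t)$ can change by large factors in a single step. The next lemma shows that the resulting errors are small compared with the movement of the iterates.

For three consecutive iterates $z^{t-1},z^t,z^{t+1}$, we use the following notation:

- $\hat a_v$ is the largest of the three values of $a_v$;
- $d_v^+$ and $d_v^-$ are the largest and smallest of the three values of $d_v(a)$;
- $o_v$ is the larger of the ranges (maximum minus minimum) of $a_v$ and of $w_v$.

Note that $o_v\le\hat a_v$. Put

$$
R_t=\sum_{v,v'}\kappa_{v'}M_{vv'}o_vo_{v'},\qquad E_t^\pm=\sum_v\kappa_vd_v^\pm\frac{o_v^2}{\hat a_v}.
$$

**Lemma 4.2.** *For $1\le t\le T$, we have $R_t\le2\gamma E_t^-$.*

*Proof.* The three envelopes lie in $Z_\Gamma$, so $M\hat a\le3\Gamma d^+$. Also $M^\top\hat a\le3d^+$, and $\kappa_{v'}\le\kappa_v/K$ on every arc $v\to v'$. By the Cauchy–Schwarz inequality,

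$$
R_t^2\le\Big(\sum_{v,v'}\kappa_{v'}M_{vv'}\hat a_{v'}\frac{o_v^2}{\hat a_v}\Big)\Big(\sum_{v,v'}\kappa_{v'}M_{vv'}\hat a_v\frac{o_{v'}^2}{\hat a_{v'}}\Big)\le\frac{3\Gamma E_t^+}{K}\cdot3E_t^+=(\gamma E_t^+)^2.
$$

Since $d^+-d^-\le M^\top o$ and $o\le\hat a$, we also have $E_t^+\le E_t^-+R_t$. The claim follows from $\gamma\le\frac12$. □

**Proposition 4.3.** *Let $(\hat x,\hat y)=\frac1T\sum_{t=1}^Tw^t$. For every $y\in Y$ and every $y'$ with $0\le y'\le y$,*

$$
g^*-c^\top\hat x+y'^\top(A\hat x-b)\le\epsilon'.\tag{4.6}
$$

*Proof.* Define

$$
\Delta_v^t=\frac{\max\{|a_v^{t+1}-a_v^t|,\,|w_v^{t+1}-w_v^t|\}^2}{\max\{a_v^t,a_v^{t+1}\}},\qquad
V_t=\sum_v\kappa_vd_v(a^{t-1})\Delta_v^t,\qquad J_t=\sum_v\kappa_vd_v(a^t)\Delta_v^t.
$$

For the triple centered at $t$, we have $\Delta_v^t\le o_v$, and hence $J_t\le V_t+R_t$. We also have $E_t^-\le2(J_{t-1}+J_t)$, and $J_0\le2D$ by Lemma 4.1. Below, all sums over $t$ run from $1$ to $T$. Lemma 4.2 gives

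$$
\sum_tR_t\le4\gamma J_0+8\gamma\sum_t(V_t+R_t).
$$

Thus $\sum_tR_t\le16\gamma D+16\gamma\sum_tV_t$. By the choice of $\gamma$,

$$
5B\sum_tR_t\le\frac D8+\frac18\sum_tV_t.\tag{4.7}
$$

On $[0,\max\{a_v^t,a_v^{t+1}\}]$ we have $f''\ge1/(2\max\{a_v^t,a_v^{t+1}\})$, because the envelopes are at least $\delta$. Therefore

$$
\Psi_t(z^t)+\Psi_t(z^{t+1})-2\Psi_t\Big(\frac{z^t+z^{t+1}}2\Big)\ge\frac{V_t}8.
$$

Since $z^t$ is optimal to within $1/T$, it follows that $\Psi_t(z^{t+1})\ge\Psi_t(z^t)+V_t/8-2/T$.

By (4.4) and $|f'|\le B$,

$$
|Q(z^{t+1};z^t)-Q(z^{t+1};z^{t-1})|\le4BR_t.
$$

Combining the last two estimates with (4.5) gives

$$
\Psi_{t+1}(z^{t+1})-\Psi_t(z^t)\ge\langle2F^t-F^{t-1},w^{t+1}\rangle+\frac{V_t}8-4BR_t-\frac2T.\tag{4.8}
$$

The inner product equals

$$
\langle F^t,w^t\rangle+\big(\langle F^t,w^{t+1}\rangle-\langle F^{t-1},w^t\rangle\big)+\langle F^t-F^{t-1},w^{t+1}-w^t\rangle .
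$$

The last term has absolute value at most $2\alpha\,o^\top Mo\le2R_t\le BR_t$. Summing (4.8) and using (4.7), we find

$$
\Psi_{T+1}(z^{T+1})\ge\sum_t\langle F^t,w^t\rangle+\langle F^T,w^{T+1}\rangle+Q(z^1;z^0)-\frac D8-2.
$$

Let $x^*$ be optimal, and let $z'=(a',w')$ with $a'=(x^*,y)\in Z_1$ and $w'=(x^*,y')$. Then $z'\in\mathcal Z$, so $\Psi_{T+1}(z^{T+1})\le\Psi_{T+1}(z')+1$. Hence

$$
\sum_t\langle F^t,w^t-w'\rangle\le\langle F^T,w'-w^{T+1}\rangle+Q(z';z^T)-Q(z^1;z^0)+\frac D8+3.
$$

By Lemma 4.1, the first term on the right is at most $6D$. By the same lemma and $|h_v(z)|\le2Ba_v$, each value of $Q$ has absolute value at most $6BD$. The right side is therefore at most $14BD$. Dividing by $\alpha T$ and using (4.2) gives $\mathcal L(x^*,\hat y)-\mathcal L(\hat x,y')\le\epsilon'$. Since $\mathcal L(x^*,\hat y)\ge g^*$, this proves (4.6). □

### 4.3 The complete algorithm

Inequality (4.6) implies that the goods missing from $\hat x$ can be produced from a small multiple of $b$. The coarse solver is accurate enough to do so.

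---

**Algorithm 2. Scale-free primal-dual method**

**Step 1.** Scale the problem as in (4.1) and Section 4.1.

**Step 2.** Run iteration (4.5), using Algorithm 1 for each subproblem. Form $\hat x$ and the shortage $q=\max\{A\hat x-b,0\}$. If $q=0$, return $\hat x$.

**Step 3.** Apply Corollary 3.5 to

$$
\max\{\sigma:Ax+\sigma q\le b,\ x\ge0,\ \sigma\ge0\},\tag{4.9}
$$

obtaining $(x',\sigma)$. Return $x=(\sigma\hat x+x')/(\sigma+1)$.

---

**Theorem 4.4.** *Suppose that Assumption 2.1 holds, and let $0<\epsilon\le\frac12$. A feasible solution of (1.1) with $g(x)\ge(1-\epsilon)g^*$ can be computed deterministically in*

$$
\epsilon^{-1}\big(L\ln(n/\epsilon)\big)^{O(L)}
$$

*rounds. If $g$ is linear, the number of arithmetic and elementary-function operations is at most a quantity of this form times the number of nonzeros of $A$.*

*Proof.* First let $g$ be linear. Taking $y'=0$ in (4.6) gives $c^\top\hat x\ge g^*-\epsilon'$. Put $\omega=\max_{y\in Y}y^\top q$. Taking for $y'$ the restriction of a maximizer to the support of $q$ gives $\omega\le\epsilon'+c^\top\hat x-g^*$. On the other hand, $A^\top y^*\ge c$ and $y^*/g^*\in Y$ imply

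$$
c^\top\hat x-g^*\le y^{*\top}(A\hat x-b)\le g^*\omega\le\omega/2.
$$

Consequently,

$$
\omega\le2\epsilon',\qquad|c^\top\hat x-g^*|\le\epsilon'.\tag{4.10}
$$

If $q=0$, the claim about the value follows from (4.1). Otherwise $\omega>0$, because $Y$ contains a positive point. By linear programming duality,

$$
\omega=\min\{t\ge0: Ax+q\le tb\text{ for some }x\ge0\}.
$$

So (4.9) has value $1/\omega$. Its depth is at most $L+1$, since the new column produces nothing. Corollary 3.5 gives $1/\sigma\le2\Gamma^{L+1}\omega\le\epsilon/2$. The returned point is feasible because

$$
A(\sigma\hat x+x')\le\sigma(b+q)+b-\sigma q=(\sigma+1)b.
$$

By (4.1), $\epsilon'\le\epsilon g^*/2$. Its value is therefore at least $(g^*-\epsilon')/(1+\epsilon/2)\ge(1-\epsilon)g^*$.

Algorithm 1 is called $T+O(1)=\epsilon^{-1}(L\ln(n/\epsilon))^{O(L)}$ times. Each call takes $(L\ln(n/\epsilon))^{O(L)}$ rounds. Each round processes the nonzeros of $A$ and $O(Ln)$ scalars. This proves both bounds in the linear case.

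For general $g_j$, normalize as in (2.1). Interpolate $g_j$ linearly between $0$ and the points $(1+\epsilon)^{-l}$, $l=0,1,\dots$, stopping at the first one below $\epsilon n^{-L}$. The interpolant is at most $g_j$ on $[0,1]$, and it is at least $g_j/(1+\epsilon)$ on $[\epsilon n^{-L},1]$. The feasible point $(1-\epsilon)x^*+\epsilon x^\circ$ shows that the interpolated problem has value at least $(1-2\epsilon)g^*$.

Replace $x_j$ by a sum of variables, one for each linear piece, each with its own upper-bound row. By concavity, this gives an equivalent linear instance. Its depth is unchanged, and its size grows by a factor $O(\epsilon^{-1}L\ln(n/\epsilon))$. Column $j$ can simulate its own pieces locally. Apply the linear case, and replace $\epsilon$ by $\epsilon/3$ throughout. □

**Remark 4.5.** (1) The algorithm needs no bound on the multipliers and no strictly feasible point as input. For nonlinear $g_j$ it uses only function values, and the local work per round grows by the number of linear pieces.

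(2) We have not optimized the constants or the power of the logarithm. The theorem is a complexity bound, and we make no claim about practical speed.

## 5 Application to Network Utility Maximization and Games

### 5.1 Networks with processing

In the network problem of [14], taken with capacity inequalities and zero minimum rates, a source consumes link capacities and produces nothing. This is the case $L=1$.

Now allow tasks inside the network. A task consumes link capacities, processor capacities and input streams in fixed proportions, and it emits one or more output streams. Several tasks may produce or consume the same stream. Users consume final streams and have utilities as in (1.1).

If every chain of dependent tasks has at most $k$ members, the depth is at most $k+1$. The number of links on a route does not enter the depth. For fixed $k$, Theorem 4.4 gives a feasible $(1-\epsilon)$-optimal allocation in $\epsilon^{-1}\mathrm{polylog}(n/\epsilon)$ rounds, for all capacities and conversion ratios.

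### 5.2 Games and the dependence on the depth

Consider a finite two-player zero-sum game with perfect recall, in which the first player's payoffs lie in $[0,1]$. We use the sequence form [21]. Let $\sigma$ and $\sigma'$ range over the move sequences of the first and second player, and let $I$ and $J$ range over their information sets. Let $\operatorname{par}(\cdot)$ be a player's own sequence leading to an information set. Let $\Pi_{\sigma\sigma'}\ge0$ be the sum of the chance-weighted payoffs at the leaves with sequences $\sigma,\sigma'$.

**Corollary 5.1.** *Suppose that each player moves at most $k\ge1$ times in any play, and let $n$ be the total number of sequences. Strategies guaranteeing the value of the game to within $\epsilon\le\frac12$ can be computed in $\epsilon^{-1}(k\ln(n/\epsilon))^{O(k)}$ rounds.*

*Proof.* Give the second player an initial information set $J_0$ with a single move. Maximize $v_{J_0}$ over $x,v\ge0$ subject to

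$$
x_\varnothing\le1,\qquad\sum_ax_{Ia}\le x_{\operatorname{par}(I)},\qquad
v_J\le\sum_{J':\operatorname{par}(J')=Ja}v_{J'}+\sum_\sigma\Pi_{\sigma,Ja}\,x_\sigma\tag{5.1}
$$

for all $I$, all $J$ and all moves $a$ at $J$.

An optimal realization plan of the first player, together with the best-response values of the second, is feasible and attains the value of the game. Conversely, let $(x,v)$ be feasible. At $I$, play $a$ with probability proportional to $x_{Ia}$, and play arbitrarily if all these numbers vanish. The resulting realization plan is at least $x$. Since $\Pi\ge0$, backward induction shows that it guarantees $v_{J_0}$.

A path in the supply graph of (5.1) first descends through at most $k+1$ variables $x$. It then ascends through at most $k+1$ variables $v$. Theorem 4.4 applies with depth at most $2k+2$. For the second player, exchange the roles and replace each payoff by one minus that payoff. □

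The remaining statements concern Boolean complexity, so we must account for rounding.

**Lemma 5.2.** *Fix $L$ and $\epsilon$. For rational linear instances satisfying Assumption 2.1, the value $g^*$ can be approximated to relative error $\epsilon$ in NC.*

*Proof.* The deletions, the forward bounds and the associated scalings take a constant number of layers of rational sums, products, quotients and minima. We perform them exactly in NC, and then scale $c$ to have largest entry one.

By (4.1) and (4.10), it suffices to compute the scaling factor in (4.1) and $c^\top\hat x$. This computation has polynomial size and polylogarithmic depth, and its loops have prescribed lengths. Its operations are sums, products, quotients, minima, maxima, logarithms and exponentials. In the formula for $w_v$, we first truncate the exponent to $[\ln\delta,\ln(e+\delta)]$, which does not change the result.

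All quantities have absolute value at most $n^{O(1)}$, with exponents that now depend on $L$ and $\epsilon$. All denominators and arguments of logarithms are at least $n^{-O(1)}$. Inside Algorithm 1, this follows from (2.1), the bound $2\Omega$ on the spreads, and the lower bound $n^{-L}/(2\Omega)$ that (2.2) gives for the fair points. In (4.5), it follows from (4.3), which also gives $\bar U\ge\rho_v\ge\alpha\delta$.

Every operation is therefore $n^{O(1)}$-Lipschitz within distance $n^{-O(1)}$ of its exact arguments. A rounding error is amplified by at most $2^{\mathrm{polylog}(n)}$ over the whole computation. Polylogarithmically many bits suffice, and each operation at that precision is in NC. □

In a *refereed game*, a polynomial-time referee with private coins exchanges private messages with two competing provers who have perfect recall. In each round of the game, the referee questions both provers and receives their answers. The game decides a language if its value for the first prover is at least $2/3$ on members and at most $1/3$ on nonmembers.

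We use two results of Feige and Kilian [10]. Every language in PSPACE has a one-round refereed game, and every language in EXP has a refereed game with polynomially many rounds.

**Theorem 5.3.** (i) *For every fixed $k\ge1$, the languages decided by $k$-round refereed games are exactly those in PSPACE.*

(ii) *Consider rational linear instances satisfying Assumption 2.1 whose depth is at most the logarithm of the input length. If their values can be approximated to relative error $1/4$ in NC, then EXP = PSPACE.*

*Proof.* A refereed game on an input of length $r$ gives a program (5.1) of size $2^{\mathrm{poly}(r)}$. Its coefficients can be computed in polynomial space by enumerating the referee's coins. An NC computation can be simulated in polylogarithmic space [3]. Applied to this program, with input bits recomputed when needed, it uses space $\mathrm{poly}(r)$. Relative error $1/4$ suffices to distinguish values at least $2/3$ from values at most $1/3$.

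For (i), the depth is at most $2k+2$, so Lemma 5.2 places the language in PSPACE. The converse is the one-round result of [10].

For (ii), take the game of [10] for a language in EXP. Its program has depth $\mathrm{poly}(r)$. After padding, this is at most the logarithm of the program's length, which is still $2^{\mathrm{poly}(r)}$. The assumed algorithm then decides the language in polynomial space. □

## 6 Conclusions

For separable problems satisfying Assumption 2.1, the rate $1/\epsilon$ of smoothing methods can be attained with a factor $(L\ln(n/\epsilon))^{O(L)}$ that is independent of the numerical data. Thus, up to logarithms, the depth of the sign pattern bounds the number of parallel rounds. Unless EXP = PSPACE, the dependence on this depth cannot be made polynomial. We have not determined the best power of the logarithm at a given depth, and our results do not cover general convex blocks of higher dimension.
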